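# Undecidability of cut-free LK(𝒯) over linear arithmetic and some finite structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the calculus LK(𝒯) of Farooque and Lengrand [1], an extension of LKF [3] in which each predicate symbol has a fixed polarity. Over linear rational arithmetic, we show that provability is decidable with cuts on literals and Σ₁-complete without cut, whatever the polarity of ≤. Hence the cut-elimination theorem stated in [1] fails there, and no decidable condition describes the sequents for which it survives. Even for those sequents, the cost of removing one cut has no computable bound.

We then locate the boundary of decidability in two families. Over the vector space ℚ with finitely many semilinear predicates, cut-free provability is decidable exactly when every positive relation is empty or an affine subspace. Over a finite structure with finite signature, negative equality and at least three elements, all named, it is decidable exactly when every operation is defined by a term.

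**Contents**

1. The sequent calculus LK(M)
2. Semantics of cut-free provability
3. Encoding the word problem
4. Linear arithmetic
5. Finite structures
6. Conclusion

## 1 The sequent calculus LK(M)

We fix a structure $M$ over an effectively given countable signature, and a polarity for each predicate symbol. Equality is available only if it is one of the predicates.

**Definition 1 (Formulae).** The *positive literals* $p$ are the atoms with a positive symbol and the negated atoms with a negative symbol. Each symbol thus gives a *positive relation* on $M$, namely its interpretation or the complement of it. A formula $A$ is positive ($P$) or negative ($N$):

$$P::=p\mid A\wedge^+A'\mid A\vee^+A'\mid\exists xA\qquad\quad N::=p^\perp\mid A\wedge^-A'\mid A\vee^-A'\mid\forall xA$$

Negation $A^\perp$ exchanges $p$ with $p^\perp$, $\wedge^\pm$ with $\vee^\mp$, and $\exists$ with $\forall$.

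**Definition 2 (LK(M)).** For a finite set $L$ of literals, $\mathcal T(L)$ means that $L$ has no solution in $M$. We write LK(M) for the calculus of [1] with this procedure. Below, $\Gamma$ is a multiset of negative formulae and positive literals, and $\mathrm{lit}\,\Gamma$ is the set of its literals.

Synchronous rules:

$$\frac{\Gamma\vdash[A]\quad\Gamma\vdash[A']}{\Gamma\vdash[A\wedge^+A']}\qquad\frac{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\vee^+A_2]}\qquad\frac{\Gamma\vdash[A\{t/x\}]}{\Gamma\vdash[\exists xA]}\qquad\frac{\mathcal T(\mathrm{lit}\,\Gamma,p^\perp)}{\Gamma\vdash[p]}\,\textsf{init}\qquad\frac{\Gamma\vdash N}{\Gamma\vdash[N]}\,\textsf{release}$$

Asynchronous rules, where $x$ is not free in $\Gamma,\Delta$ and the stored formula is positive or a literal:

$$\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash A',\Delta}{\Gamma\vdash A\wedge^-A',\Delta}\qquad\frac{\Gamma\vdash A,A',\Delta}{\Gamma\vdash A\vee^-A',\Delta}\qquad\frac{\Gamma\vdash A,\Delta}{\Gamma\vdash\forall xA,\Delta}\qquad\frac{\Gamma,A^\perp\vdash\Delta}{\Gamma\vdash A,\Delta}\,\textsf{store}$$

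Structural rules:

$$\frac{\Gamma,P^\perp\vdash[P]}{\Gamma,P^\perp\vdash}\,\textsf{focus}\qquad\frac{\mathcal T(\mathrm{lit}\,\Gamma)}{\Gamma\vdash}\,\textsf{call}$$

The axiom $\Gamma,p\vdash[p]$ of [1] is here a case of init. Proofs are cut-free unless we explicitly add the following rule, where $l$ is a literal:

$$\frac{\Gamma,l\vdash\Delta\quad\Gamma,l^\perp\vdash\Delta}{\Gamma\vdash\Delta}\,\textsf{cut}_8$$

The procedure satisfies the four assumptions of [1] (weakening, contraction, instantiation and consistency), under which cut₈ is claimed there to be admissible. That claim is incorrect.

**Example 3.** Take $M=\mathbb Q$ with $\le$ positive, and the sequent $\vdash(x\le0)\vee^+(0\le x)$. A cut-free proof must store the formula, focus on it and choose a disjunct. Then init fails, as the context contains no literal. After a cut₈ on $x\le0$, both branches close.

The gap in [1] is in the last reduction of cut₅, which overlooks that the cut formula may be a literal used by the call. Theorems 10 and 11 show how far the failure goes, and Theorem 12 treats finite structures.

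## 2 Semantics of cut-free provability

Let $M^*\supseteq M$ be a non-principal ultrapower of $M$ over $\mathbb N$. A set of literals whose finite subsets have solutions in $M$ has a solution in $M^*$. If $M$ is finite, then $M^*=M$.

**Definition 4 (Subpowers).** A *subpower* is a non-empty set $B\subseteq(M^*)^I$, with $I\ne\emptyset$, that is closed under the function symbols applied coordinatewise. For a literal $l$, the atom $\Box l$ holds under a valuation in $B$ if $l$ holds at every coordinate.

Each formula $A$ has an unfocused reading $A^u$ and a focused reading $A^f$. Both are ordinary first-order formulae over these atoms:

- $l^u=\neg\Box l^\perp$ for every literal $l$.
- $p^f=\Box p$, and $A^f=A^u$ if $A$ is not a positive literal.
- If $A$ is compound, $A^u$ applies its main connective or quantifier to the readings of its immediate subformulae. These are the focused readings if $A$ is positive, and the unfocused ones if $A$ is negative.

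The sequent $\Gamma\vdash\Delta$ is read as the disjunction of the $A^u$ for $A$ in $\Gamma^\perp,\Delta$. The sequent $\Gamma\vdash[A]$ is read as the disjunction of $A^f$ and the reading of $\Gamma\vdash$.

**Theorem 5 (Soundness and completeness).**

1. $\Gamma\vdash\Delta$ is provable in LK(M) if and only if its reading is valid in every subpower.
2. It is provable with cut₈ if and only if it is valid, in the ordinary sense, in every substructure of $M^*$.

*Proof.* (1) Soundness is checked rule by rule. For init, argue at each coordinate. For call, use $I\neq\emptyset$. For focus, $P^f$ implies $P^u$, again because $I\ne\emptyset$. The other rules are immediate.

For completeness, define the *selections* of a formula, which are finite sets of positive literals and negative formulae:

- The only selection of $p$ is $\{p\}$, and that of $N$ is $\{N\}$.
- A selection of $A\wedge^+A'$ is the union of one of $A$ and one of $A'$.
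- A selection of $A\vee^+A'$ is one of $A$ or of $A'$.
- A selection of $\exists xA$ is one of some $A\{t/x\}$.

If $X$ is a selection of $A$, then $\Gamma\vdash[A]$ is derivable from the sequents $\Gamma\vdash[C]$ for $C\in X$.

An unprovable unfocused sequent can be *developed*: apply asynchronous rules backwards, always following an unprovable premiss, until the right-hand side is empty. Call the formulae that occur on the right along the way *visited*.

Let $\Gamma\vdash\Delta$ be unprovable. Declare the members of $\Gamma^\perp$ visited, and develop the sequent into $\Gamma_0\vdash$. Enumerate the pairs $(P,X)$, with $X$ a selection of $P$, so that each occurs infinitely often. Suppose that the $n$-th pair satisfies $P^\perp\in\Gamma_n$, and $\mathcal T(\mathrm{lit}\,\Gamma_n,p^\perp)$ for every positive literal $p\in X$. Since $\Gamma_n\vdash$ is unprovable, so is $\Gamma_n\vdash N$ for some negative $N\in X$. Develop that sequent into $\Gamma_{n+1}\vdash$. If the pair does not satisfy these conditions, put $\Gamma_{n+1}=\Gamma_n$.

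Because of call, each $\mathrm{lit}\,\Gamma_n$ has a solution. So the set $I$ of solutions in $M^*$ of $L=\bigcup_n\mathrm{lit}\,\Gamma_n$ is non-empty. Each term defines a function $I\to M^*$. These functions form a subpower $B$, with a canonical valuation under which:

- $\Box l$ holds for every $l\in L$;
- if $\Box p$ holds, then $\mathcal T(\mathrm{lit}\,\Gamma_n,p^\perp)$ for all large $n$.

We show that $A^u$ is false for every visited $A$, by induction on the number of connectives and quantifiers.

- If $A$ is a literal, then $A^\perp\in L$.
- If $A$ is negative and compound, then one conjunct, both disjuncts, or an instance has been visited, as appropriate.
- If $A$ is positive and compound, then $A^\perp$ lies in some $\Gamma_n$. Suppose that $A^u$ is true. Every element of $B$ is the value of a term, so $A$ has a selection $X$ with $C^f$ true for all $C\in X$. At a late enough occurrence of $(A,X)$, some negative $N\in X$ is visited. Then $N^f=N^u$ is false by induction, a contradiction.

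So the reading of $\Gamma\vdash\Delta$ fails in $B$.

(2) When $|I|=1$, the readings are the ordinary ones and cut₈ is sound. For completeness, enumerate the literals, and at stage $n$ also add the $n$-th literal or its negation. By cut₈, one choice preserves unprovability. Take for $I$ a single solution of $L$. Then $\Box p$ implies $p\in L$, and the argument is unchanged. ∎

## 3 Encoding the word problem

**Definition 6 (Specifications and tests).** A *specification* is built by $\wedge,\vee,\forall,\exists$ from formulae $\Box l$, with $l$ any literal, and $\neg\Box p$, with $p$ positive. A *test* is a first-order formula all of whose atoms are of the form $\Box p$ with $p$ positive. We regard a test as a specification by putting it in negation normal form.

**Lemma 7 (Expressing specifications).** From a specification $\varphi$ one can compute a formula $\varphi^\sharp$ both of whose readings are equivalent to $\neg\varphi$. If $\varphi$ is closed, then $\vdash\varphi^\sharp$ is provable exactly when no subpower satisfies $\varphi$.

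*Proof.* Put $(\Box l)^\sharp=l^\perp\vee^-l^\perp$ and $(\neg\Box p)^\sharp=p\wedge^+p$. Translate $\wedge,\vee,\forall,\exists$ by $\vee^-,\wedge^-,\exists,\forall$ respectively. No $\varphi^\sharp$ is a literal, so its two readings agree. Conclude by induction and Theorem 5. ∎

Fix a finitely presented monoid $S$ whose word problem is Σ₁-complete. Post's construction [4], applied to a universal machine, gives one. An *action* is a set with a map $f_g$ for each generator $g$, such that the defining relations hold. It is *faithful* if distinct elements of $S$ act differently.

Interpretations may use tuples, parameters and a definable quotient. Every structure of finite signature is interpretable in a graph [5, §5.5]. So we can fix a countably infinite graph $\mathcal G$, undirected and without loops, that interprets the action of $S$ on itself. We may assume that every vertex of $\mathcal G$ lies in a triangle: add two adjacent vertices joined to all the others, and use them as parameters.

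**Lemma 8 (Reduction).** Suppose that a structure $B$ interprets a faithful action, or $\mathcal G$, by formulae without equality. Then from a word equation $\varepsilon$ one can compute a sentence $\varphi_\varepsilon$ without equality such that:

- if $\varepsilon$ holds in $S$, then $\varphi_\varepsilon$ has no model;
- otherwise $B$ satisfies $\varphi_\varepsilon$.

If $B$ is a subpower and the interpreting formulae are tests, then provability in LK(M) is Σ₁-hard.

*Proof.* Interpretations compose, so $B$ interprets a faithful action. Let $\varphi_\varepsilon$ say that, for some values of the parameters, the interpreting formulae define an equivalence relation and maps on its classes, and that these maps satisfy the finitely many defining relations but not $\varepsilon$. The last claim follows from Lemma 7. ∎

## 4 Linear arithmetic

**Theorem 9 (Relations that are not cosets).** Suppose that the signature contains $0,+,-$, making $M$ an abelian group, and that every function symbol denotes a group homomorphism $M^n\to M$ plus a constant. If some positive relation $R_0\subseteq M^k$ is neither empty nor a coset of a subgroup, then provability in LK(M) is Σ₁-hard.

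*Proof.* We build a subpower in which tests interpret a faithful action.

*Intervals.* Choose $a\in R_0$ and put $R=R_0-a$. The subgroup $H=\{h:R+h=R\}$ is contained in $R$, and differs from $R$ by assumption. Choose $b\in R\setminus H$. For $e,e'\in M^k$, define

$$[e,e']=\{d:\ \text{for all } r,\ \text{if } e+r,\ e'+r\in R\ \text{ then } d+r,\ e+e'-d+r\in R\}.$$

Then $[e,e]=e+H$. The set $D=[0,b]=[b,0]$ contains $0$ and $b$, and satisfies $D+H=D=b-D$.

In the tests below, variables stand for $k$-tuples. We write $\Box R(x)$ for $\Box p(a+x)$, where $p$ defines $R_0$ and $a$ is a parameter. Put

$$\mathrm{Int}(x;w,w'):=\forall y\,\big(\Box R(w+y)\wedge\Box R(w'+y)\to\Box R(x+y)\wedge\Box R(w+w'-x+y)\big).$$

*The subpower.* Take a node $o$ and, for each generator $g$, two further nodes and three arrows $o\to g'\to g''\to o$, labelled $g,1,1$. Let $K$ consist of a point $*$ and all pairs $(\nu,s)$, where $\nu$ is a node or an arrow and $s\in S$. Let $V\subseteq M^K$ be defined by the equations

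$$x(\alpha,s)=x(j,st)+x(j',s)-x(*)\qquad\text{for each arrow }\alpha:j\to j'\text{ labelled }t.$$

Put $I=K\times\{1,2,3\}$ and

$$B=\{(x_1,x_2,x_3)\in (M^K)^3:\ x_1-x_2+x_3\in V\}.$$

This is a subgroup of $M^I$ that contains the constant functions and is closed under endomorphisms of $M$. So it is a subpower. The same equations describe $B^k$, with values in $M^k$.

For a node $j$ and $\xi:S\to M^k$, let $\langle\xi\rangle_j=(x,0,0)$, where $x\in V^k$ equals $\xi$ on the node $j$ and vanishes at $*$ and on the other nodes. Take $w_j=\langle b\rangle_j$ as a parameter. It equals $b$ on the first copy of $j$ and of the arrows at $j$, and $0$ elsewhere.

*Claim.* If $w,w'$ are among $0$ and the $w_j$, then $\mathrm{Int}(x;w,w')$ holds exactly when $x(i)\in[w(i),w'(i)]$ for all $i\in I$.

The coordinatewise condition clearly implies the test. Conversely, fix $i=(\kappa,m)$ and $r$ with $w(i)+r,\ w'(i)+r\in R$. It suffices to find $y\in B^k$ with $y(i)=r$ such that $w+y$ and $w'+y$ lie in $R$ everywhere. Let $y$ vanish outside the three copies of $\kappa$, and give it there the values

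$$(r,\ r+w(i),\ w(i))\quad\text{if }m=1,\qquad\qquad(0,r,r)\quad\text{if }m\ne1.$$

Then $y_1-y_2+y_3=0$, so $y\in B^k$. Moreover $w,w'$ take values in $\{0,b\}\subseteq R$ and vanish on copies 2 and 3, so $y$ is as required. This proves the claim.

*The action.* By the claim, the test $x\approx x':=\mathrm{Int}(x-x';0,0)$ expresses coordinatewise congruence modulo $H$.

The test $\mathrm{Dom}_j(x):=\mathrm{Int}(x;0,w_j)$ says that $x$ takes values in $D$ where $w_j=b$, and in $H$ elsewhere. For such an $x$, the first copy satisfies the equations of $V$ modulo $H$. Hence $\mathrm{Dom}_j(x)$ holds exactly when $x\approx\langle\xi\rangle_j$ for some $\xi\in D^S$.

For an arrow $\alpha:j\to j'$ labelled $t$, consider the test

$$\mathrm{Dom}_j(x)\wedge\mathrm{Dom}_{j'}(x')\wedge\mathrm{Int}(x+w_{j'}-x';\,w_j,w_{j'}).$$

Let $x\approx\langle\xi\rangle_j$ and $x'\approx\langle\xi'\rangle_{j'}$ with $\xi,\xi'\in D^S$. The first argument of Int is congruent to $\langle\xi\rangle_j+\langle b-\xi'\rangle_{j'}$. At a coordinate where at most one of $w_j,w_{j'}$ is non-zero, the condition of the claim holds automatically. Both are non-zero only on the first copy of $\alpha$, since no other arrow joins $j$ and $j'$. There the condition is

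$$\xi(st)+b-\xi'(s)\in b+H.$$

So the test says that $\xi'(s)\equiv\xi(st)$ modulo $H$ for all $s$.

Composing the three tests around the cycle of $g$ defines the map $(f_g\xi)(s)=\xi(sg)$ on $\mathrm{Dom}_o/{\approx}\ \cong(D/H)^S$. These maps form an action, which is faithful because $0$ and $b$ are distinct in $D/H$. Apply Lemma 8. ∎

The theorem applies to $\le$ on $\mathbb Z$ and on $\mathbb Q$ under either polarity. It also applies, under either polarity, to addition modulo $2^n$ with unsigned comparison for $n\ge2$, since the cardinalities $2^{n-1}(2^n\pm1)$ do not divide $4^n$.

A relation on $\mathbb Q$ is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients.

**Theorem 10 (Dichotomy over ℚ).** Let $M$ be $\mathbb Q$ with $0,1,+,-$, multiplication by each rational, and finitely many semilinear predicates.

1. With cut₈, the provable unfocused sequents are those valid in $\mathbb Q$. They form a decidable set.
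2. If every positive relation is empty or an affine subspace, the same holds without cut.
3. Otherwise, cut-free provability is Σ₁-complete.

*Proof.* (1) A substructure of $M^*$ is an ordered $\mathbb Q$-vector space with $1>0$, in which the predicates keep their quantifier-free definitions. The theory of such spaces is complete and decidable. Apply Theorem 5(2).

(2) Let a sequent be valid in $\mathbb Q$, and let $B$ be a subpower. Then $B$ is a $\mathbb Q$-vector space with $1\ne0$. In it, $\Box p$ is defined by the linear equations that define $p$ in $\mathbb Q$. The theory of such spaces is complete, so the sequent holds in $B$ when $p$ is read as $\Box p$ and $p^\perp$ as $\neg\Box p$. The reading of Definition 4 only replaces some positive occurrences of $\Box p$ by the weaker $\neg\Box p^\perp$, so it holds too. Apply Theorem 5(1).

(3) A semilinear subgroup $U$ of $\mathbb Q^k$ is a subspace. Indeed, for $v\in U$, the group $\{q:qv\in U\}$ is semilinear and infinite, so it contains an interval and equals $\mathbb Q$. A semilinear coset is therefore an affine subspace, and Theorem 9 applies. Provability is Σ₁ because $\mathcal T$ is decidable. ∎

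**Theorem 11 (Cost of one cut, and of one change of polarity).** Let $M$ be $\mathbb Z$ or $\mathbb Q$ with $0,1,+,-,\le$, and with the rational scalars in the second case. Give $\le$ either polarity. From a word equation $\varepsilon$ one can compute a sequent $\sigma_\varepsilon$ such that:

1. $\sigma_\varepsilon$ has a proof with 9 inferences, one of which is a cut₈.
2. After changing one $\vee^+$ into $\vee^-$, it has a cut-free proof with 5 inferences. After reversing the polarity of $\le$ instead, it has one with 11.
3. $\sigma_\varepsilon$ has a cut-free proof if and only if $\varepsilon$ holds in $S$.
4. For these $\varepsilon$, no computable function of $\varepsilon$ bounds the least number of symbols in a cut-free proof. Over $\mathbb Q$, none bounds the least number of inferences.

*Proof.* If $\le$ is positive, let $p,q$ be $x\le0$ and $0\le x$. Otherwise let them be $(x\le0)^\perp$ and $(1\le x)^\perp$. In both cases $p,q$ are positive and $\mathcal T(p^\perp,q^\perp)$ holds. Take $B$ from the proof of Theorem 9, and $\varphi_\varepsilon$ from Lemma 8. With $z$ a dummy variable, let $\sigma_\varepsilon$ be

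$$\vdash\ \exists z\,\varphi_\varepsilon^\sharp,\ \ p\vee^+q.$$

(1) Store both formulae and cut on $p$. Close each branch by focus, $\vee^+$ and init.

(2) With $\vee^-$, decompose the disjunction, store the three formulae and use call. With the polarity reversed, store both formulae. Then apply focus, $\vee^+$, release and store once for each disjunct, and use call.

(3) If $\varepsilon$ holds, the reading of the first formula is valid. Otherwise it is false in $B$. Moreover $B$ has an element taking both values $-1$ and $1$: add the constant $-1$ to the function that is $(0,2,2)$ on the copies of $*$ and $0$ elsewhere. Assigned to $x$, this element falsifies $\Box p\vee\Box q$. Apply Theorem 5.

(4) A computable bound on symbols would decide the word problem by exhaustive search.

For inferences over $\mathbb Q$, consider $\mathbb R$ with $\le$ and all real scalars. Soundness does not use countability of the signature, and the construction of Theorem 9 works over $\mathbb R$ with the same tests. So $\sigma_\varepsilon$ has no proof in LK(ℝ) when $\varepsilon$ fails. Also, every proof in LK(ℚ) is one in LK(ℝ), because a rational system of linear inequalities with a real solution has a rational one. It therefore suffices to decide, given $\varepsilon$ and $n$, whether $\sigma_\varepsilon$ has a proof in LK(ℝ) with at most $n$ inferences.

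Such a proof is determined, up to renaming, by its witness terms and one of finitely many skeletons. A skeleton records the rules, the positions of the principal formulae and the chosen disjuncts. Give the eigenvariables distinct fresh names, and substitute $0$ for every other free variable except $x$. Each witness can then be replaced by an affine form in $x$ and the eigenvariables introduced below it. For a fixed skeleton, the existence of coefficients that make all procedure calls succeed is a first-order sentence about the ordered field $\mathbb R$. Such sentences are decidable [7]. ∎

## 5 Finite structures

A finite structure is *primal* if every function $M^n\to M$, for $n\ge1$, is defined by a term. We use Rosenberg's theorem [6]: the operations of a finite non-primal structure with at least two elements all preserve a relation $\rho$ of one of the following kinds.

- A partial order with a least and a greatest element.
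- The relation $x+y=z+w$ of an abelian group of prime exponent on $M$.
- An equivalence relation other than equality and $M^2$.
- A central relation of arity $h\ge2$, or a regular relation of arity $h\ge3$. We only need that $\rho\ne M^h$ is invariant under permuting its arguments and contains all tuples with a repeated entry, and that for $h=2$ some element is related to every element.
- A non-empty proper subset of $M$, or the graph of a permutation without fixed points.

**Theorem 12 (Dichotomy over finite structures).** Let $M$ be finite, with at least three elements and a finite signature that includes equality. Suppose that every element is the value of a closed term.

1. If $M$ is primal, provability of unfocused sequents is decidable under every polarisation.
2. If $M$ is not primal and equality is negative, it is Σ₁-complete.
3. If all function symbols are constants, it is Σ₁-complete under every polarisation.

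*Proof.* Provability is Σ₁ in all cases. We write $x\mathbin\#y$ for $\Box(x\ne y)$.

**(1)** Let $B$ be a subpower. By primality, the sets $x^{-1}(c)$, for $x\in B$ and $c\in M$, form a field of subsets of $I$, and $B$ consists of all functions whose level sets lie in this field (Foster [9]). Conversely, every field of sets gives a subpower in this way.

Represent $x$ by the partition $(x^{-1}(c))_{c\in M}$. Then $\Box l(x_1,\dots,x_n)$ says that $\bigcap_j x_j^{-1}(c_j)=\emptyset$ for each tuple $(c_1,\dots,c_n)$ falsifying $l$. By Theorem 5 and Stone representation, provability reduces to the theory of non-trivial Boolean algebras, which is decidable [8].

**(2)** Here $\#$ is a test. For distinct $a,b\in M$, let $\chi^{ab}_Z$ be the function equal to $a$ on $Z\subseteq I$ and to $b$ elsewhere. For a subpower $B$, put $\mathcal F_{ab}=\{Z:\chi^{ab}_Z\in B\}$. The elements of this form are defined by the conjunction of the tests $x\mathbin\#c$ for $c\notin\{a,b\}$. For distinct $a,b,c$,

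$$\chi^{ab}_Z\mathbin\#\chi^{ac}_W\iff Z\cap W=\emptyset,\qquad\qquad\chi^{ab}_Z\mathbin\#\chi^{ab}_W\iff W=I\setminus Z.$$

Suppose that $\mathcal F_{ac}$ contains all singletons, or the complements of all members of $\mathcal F_{ab}$. Then a test defines inclusion on $\mathcal F_{ab}$, since $Z\subseteq Z'$ exactly when every $W\in\mathcal F_{ac}$ that misses $Z'$ misses $Z$. This applies in every case below.

Take $\rho$ from Rosenberg's theorem. The last kind is excluded, because every element is named. For each other kind, we give a subpower in which tests interpret $\mathcal G$, and Lemma 8 concludes. In each case $B$ is closed under the operations because they preserve $\rho$.

*Partial order.* Choose $b<a<c$. Let $I$ consist of the vertices and edges of $\mathcal G$, each vertex lying below its edges. Let $B$ be the set of monotone maps $I\to M$. Then $\mathcal F_{ab}$ consists of the up-sets and $\mathcal F_{ac}$ of their complements.

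The principal up-sets are those with a greatest up-set strictly below them. The minimal ones among them represent the edges, and the others represent the vertices. Incidence is inclusion.

*Abelian group of prime exponent $\pi$.* Add to $\mathcal G$ a vertex $o$ adjacent to all others. Let $I$ consist of the vertices and the *arcs*, that is, the ordered pairs $uv$ of adjacent vertices. Define $B$ by the equations $x(u)+x(vu)=x(v)+x(uv)$. All the $\mathcal F_{ab}$ are then the same family $\mathcal F$, closed under complement and defined by

$$1_Z(u)-1_Z(v)\equiv1_Z(uv)-1_Z(vu)\pmod\pi.$$

Take as a parameter the set of all arcs, which lies in $\mathcal F$. Its minimal non-empty subsets in $\mathcal F$ are the pairs $\{uv,vu\}$, and these represent the edges.

Define the *cut* of $Z\in\mathcal F$ as the set of pairs contained neither in $Z$ nor in its complement. By the congruence, it is the set of edges with exactly one end in $Z$. Every set of vertices extends to a member of $\mathcal F$ by adding its outgoing arcs. So we can take a second parameter whose cut is the set of edges at $o$.

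The cuts containing exactly one edge at $o$ are precisely the cuts of single vertices of $\mathcal G$. Two distinct vertices are adjacent exactly when their cuts share an edge.

*Equivalence relation.* Choose distinct equivalent elements $a,b$, and $c$ in another class. Let $I$ consist of the triples $(uv,m,n)$, where $uv$ is an arc of $\mathcal G$ and $m,n\in\mathbb N$. We use three kinds of subsets of $I$:

- the *fibre* $F(uv,m)$ is obtained by letting $n$ vary;
- a *couple* is a set $F(uv,m)\cup F(vu,m)$;
- the *star* of $u$ is $\bigcup_{v,m}F(uv,m)$.

Let $\mathcal A$ be the field of sets generated by singletons, fibres and stars, and $\mathcal A_0$ the one generated by singletons and couples. Let $B$ consist of the functions under which every element has its preimage in $\mathcal A$, and every $\rho$-class has its preimage in $\mathcal A_0$. Then $\mathcal F_{ab}=\mathcal A$ and $\mathcal F_{ac}=\mathcal A_0$. Tests define $\mathcal A_0$ inside $\mathcal A$, by sending each $W\in\mathcal F_{ac}$ to the largest set that misses it.

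A member of $\mathcal A$ is finite exactly when all its subsets in $\mathcal A$ belong to $\mathcal A_0$, because an infinite member contains a cofinite part of some fibre. So we may work modulo finite sets. Then $\mathcal A_0$ consists of the finite and cofinite unions of couples, and its atoms are the couples.

Call $Z$ *small* if it consists of finitely many fibres. This holds exactly when every subset of $Z$ in $\mathcal A$ has a least superset in $\mathcal A_0$. Indeed, if $Z$ is not small, it contains all but finitely many fibres of some star. Their union meets infinitely many couples. It also misses infinitely many, since every vertex lies in a triangle. So it has no least superset in $\mathcal A_0$.

Modulo small sets, the atoms of $\mathcal A$ are the stars. Distinct vertices are adjacent exactly when any two representatives of their stars meet a common couple.

*Central or regular relation.* Choose $(t_1,\dots,t_h)\notin\rho$. Let $c$ be related to every element if $h=2$, and let $c=t_3$ otherwise. Let $I$ consist of the vertices of $\mathcal G$ and new points $o_3,\dots,o_h$. Define $B$ by

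$$(x(u),x(v),x(o_3),\dots,x(o_h))\in\rho\qquad\text{for all adjacent }u,v.$$

For every $a\ne c$, the family $\mathcal F_{ca}$ is the whole power set of $I$. Singletons therefore interpret $I$, and the disjointness test matches up the singletons for different $a$.

For $x\in B$, we have $\chi^{ca}_Z\mathbin\#x$ exactly when $x^{-1}(a)\subseteq Z\subseteq I\setminus x^{-1}(c)$. So $x(i)=a$ exactly when $i$ lies in every such $Z$, and $x(i)=c$ exactly when it lies in none. Thus tests define evaluation at a point.

With the $o_j$ as parameters, distinct vertices $u,v$ are non-adjacent exactly when some $x\in B$ takes the values $t_1,\dots,t_h$ at $u,v,o_3,\dots,o_h$. Such an $x$ cannot exist if they are adjacent. If they are not, give every other vertex the value $c$. Each edge then has an end with value $c$, so its tuple lies in $\rho$.

**(3)** Such a structure is not primal, so by (2) we may assume that equality is positive. Now $\#$ may occur in a specification, but its negation may not. Name three elements $0,1,2$. For $U\subseteq M$, write $x\in U$ for the conjunction of the $x\mathbin\#c$ with $c\notin U$. Define specifications:

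$$\begin{aligned}
\mathrm{set}^+(x)&:=x\in\{0,1\}\wedge\neg\Box(x=0)\wedge\neg\Box(x=1)\\
\mathrm{set}^-(x)&:=x\mathbin\#0\vee x\mathbin\#1\\
\mathrm{sub}^+(x,y)&:=\mathrm{set}^+(x)\wedge\mathrm{set}^+(y)\wedge\exists s,t\,\big(s\in\{1,2\}\wedge t\in\{0,2\}\wedge x\mathbin\#s\wedge s\mathbin\#t\wedge t\mathbin\#y\big)\\
\mathrm{sub}^-(x,y)&:=\mathrm{set}^-(x)\vee\mathrm{set}^-(y)\vee\exists z,y'\,\big(y\mathbin\#y'\wedge\mathrm{sub}^+(z,x)\wedge\mathrm{sub}^+(z,y')\big)
\end{aligned}$$

At a coordinate where $x,y$ take values in $\{0,1\}$, suitable values of $s,t$ exist unless $x=1$ and $y=0$.

It follows that $\mathrm{sub}^+(x,y)$ and $\mathrm{sub}^-(x,y)$ are incompatible in every subpower. Indeed, $\mathrm{set}^+$ excludes $\mathrm{set}^-$. In the remaining case, at a coordinate where $z=1$, we would have $x=y=y'=1$, contradicting $y\mathbin\#y'$.

Let $I$ be the vertex set of $\mathcal G$, and let $\mathcal F$ consist of the singletons, the edges, and their complements. Let $B$ consist of the characteristic functions of members of $\mathcal F$, and all functions that omit $0$ or omit $1$. It contains the constants, so it is a subpower.

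In $B$, the formula $\mathrm{sub}^+$ defines inclusion between members of $\mathcal F$. The formula $\mathrm{sub}^-$ defines the complementary relation, as one can take for $z$ a singleton and for $y'$ the complement of $y$. The structure $(B,\mathrm{sub}^+)$ interprets $\mathcal G$: the vertices are the minimal members of $\mathcal F$, and the edges are the members above exactly two of these.

Lemma 8 now gives sentences $\varphi_\varepsilon$ in one binary symbol sub. Put them in negation normal form, and replace sub by $\mathrm{sub}^+$ and $\neg\mathrm{sub}$ by $\mathrm{sub}^-$. The resulting specification holds in $B$ when $\varepsilon$ fails in $S$. In every subpower it implies $\varphi_\varepsilon$ with sub read as $\mathrm{sub}^+$, so no subpower satisfies it when $\varepsilon$ holds. Apply Lemma 7. ∎

## 6 Conclusion

Besides stating cut-elimination, [1] proposes to prove completeness and invariance of provability under changes of polarity. Over linear arithmetic all three fail. By Theorem 11, in each case the sequents on which the property survives form an undecidable set.

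The closest proof-theoretic work is the sequel [2], which already observes that the polarity of literals affects provability in the presence of a theory. It obtains cut-elimination and completeness results for a modified calculus LKᵖ(𝒯), using a safety condition. That calculus passes only the positive literals of the context to the procedure, and polarises literals with fresh variables during the proof. Our reductions use the fixed polarities of [1], and we make no claim about LKᵖ(𝒯).

The proof of Theorem 5 adapts Hintikka's construction. It connects the calculus with the following work in algebra.

- Gurevich [10] proved that the theory of lattice-ordered abelian groups is hereditarily undecidable. This is the nearest precedent for the case of $\le$. Theorem 9 covers every non-empty relation that is not a coset, over any abelian group, and needs no order.
- Coding a word problem into an abelian group with additional predicates is an idea used by Baur [11].
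- The equivalence case of Theorem 12 adapts the coding of graphs in Boolean algebras with a subalgebra, due to Rubin [12] and developed by Burris and McKenzie [13].
- McKenzie and Valeriote [14] describe the decidable locally finite varieties. Their basic relation is equality, whereas that of Theorem 12(2) is $\#$.

Two questions remain open:

- Does Theorem 12(2) hold for positive equality with arbitrary function symbols?
- Does the bound on inferences in Theorem 11(4) hold over $\mathbb Z$?
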